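# LARGE DEVIATIONS OF UNIFORMLY ESTIMABLE FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Sanov's formula is proved, with an arbitrarily small margin on the event, for every functional that can be estimated consistently, uniformly over all distributions on a measurable space. For a given margin and rate, the remainder in the exponent is bounded independently of the sample size and the distribution. Uniform estimability is also necessary for a distribution-free Sanov bound with a nondegenerate rate.

For U-statistics of order $m$ with kernels in $[0,1]$, the Laplace form of the formula needs no margin. Its remainder is $O(m^2\log(1+n/m^2))$, which is the exact worst-case order once $m$ exceeds an absolute constant. For a fixed distribution and bounded kernel, tail probabilities have remainder $O(\log n)$ at almost every level at which the rate is positive and finite.

*Key words and phrases.* Large deviations, empirical probability measures, uniform consistency, U-statistics, mean-field approximation.

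## 1. Introduction and summary

Hoadley (1967) and Stone (1974) proved this form of the theorem of Sanov (1957): *Let $F_n$ be the empirical distribution function of a sample from a continuous $F_0$, and let the real functional $T$ be uniformly continuous in the supremum metric. If $I_r=\inf\{\int\log(dF/dF_0)\,dF : T(F)\ge r\}$ is finite and continuous at $r$, then*

$$P\{T(F_n)\ge r\}=\exp\{-nI_r+o(n)\}.$$

Stone's method is to reduce the problem to a multinomial one with $k$ cells. There the upper bound of Hoeffding (1965) has remainder $O(k\log n)$, whatever the distribution. Later authors, whose work is reviewed in Section 5, weakened the continuity requirement by using finer topologies. We replace it by a statistical requirement, namely that $T$ can be estimated. The part played by the number of cells is then taken by the square of the number of observations that the estimator needs.

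Let $X$ be any measurable space and $\mathscr P$ the set of all probability measures on it. The observations $x_1,\dots,x_n$ are independent with law $P$, and $P_n$ is their empirical probability measure. Let $T$ map $\mathscr P$ into a separable metric space $(Y,d)$, with $T(P_n)$ measurable for every $n$.

*Further notation.* We write $Qg=\int g\,dQ$, and $Q^m$ for the $m$-fold product of $Q$. For $A\subset Y$, put

$$I(Q,P)=\int\log(dQ/dP)\,dQ\qquad(=\infty\text{ unless }Q\ll P),$$

$$I_P(A)=\inf\{I(Q,P):T(Q)\in A\},\qquad A^\varepsilon=\{y:d(y,A)\le\varepsilon\}.$$

When $P$ is understood, $I(Q)=I(Q,P)$. A *kernel of order $m$* is a bounded measurable function $f$ on $X^m$. Its U-statistic $U_n(f)$ is the average of $f(x_{i_1},\dots,x_{i_m})$ over distinct indices. Symmetrizing $f$ changes neither $U_n(f)$ nor $Q^mf$, and we do so when convenient.

Our condition is:

**(E)** For every $\varepsilon>0$ there are an integer $m=m(\varepsilon)\ge1$ and a measurable $\hat T:X^m\to Y$ such that $Q^m\{d(\hat T,T(Q))>\varepsilon\}\le\frac14$ for all $Q\in\mathscr P$.

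Section 2 contains the proof of the first result.

**THEOREM 1.** (a) *Assume* (E), *and let $\varepsilon>0$, $m=m(\varepsilon)$ and $n\ge4m^2$. For every $P$, every Borel set $A\subset Y$ and every finite $J$ with $0\le J\le I_P(A^{2\varepsilon})$,*

$$P^n\{T(P_n)\in A\}\le\exp\{-nJ+43\,mJ(1+mJ)\},\tag{1.1}$$

$$P^n\{T(P_n)\in A^{2\varepsilon}\}\ge\exp\{-(n+4m)I_P(A)-2\}.\tag{1.2}$$

(b) *Condition* (E) *holds if and only if the following both hold for all $\varepsilon>0$ and $0<L<\infty$:*

(S1) $\inf\{I(Q,P):d(T(Q),T(P))\ge\varepsilon\}>0$, *the infimum being over both $P$ and $Q$;*

(S2) $P^n\{T(P_n)\in A\}\le\exp[-n\min\{I_P(A^\varepsilon),L\}+o(n)]$, *uniformly in $P$ and $A$.*

The functionals of Hoadley and Stone satisfy (E) with $\hat T=T(F_m)$, because the Glivenko–Cantelli theorem is uniform in the distribution. Since the remainders do not involve $P$, arbitrary composite hypotheses are covered as well.

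**COROLLARY 1.1.** *Let a real functional $T$ satisfy* (E), *let $\Pi\subset\mathscr P$ be nonempty, and put $K(r)=\inf\{I(Q,P):P\in\Pi,\ T(Q)\ge r\}$. If $K$ is finite and continuous at $r$, then*

$$\sup_{P\in\Pi}P^n\{T(P_n)\ge r\}=\exp\{-nK(r)+o(n)\}.$$

(Use (1.1) with $A=[r,\infty)$ and (1.2) with $A=[r+2\varepsilon,\infty)$, and let $\varepsilon\to0$.)

For the functionals $Q^mf$ the margin can be removed. Define the remainder in the Laplace form of Sanov's formula by

$$\Gamma_n=\log\int e^{nU_n(f)}\,dP^n-n\sup_{Q\in\mathscr P}\{Q^mf-I(Q)\}.$$

Its worst-case order is found in Section 3.

**THEOREM 2.** (a) *Let $2\le m\le n$, and let the kernel $f$ of order $m$ take values in an interval of length $\lambda>0$. Then, for every $P$,*

$$0\le\Gamma_n\le\lambda(m-1)+\tfrac12\lambda^2(m-1)^2\log\Big\{1+\frac{2n}{\lambda(m-1)^2}\Big\}.\tag{1.3}$$

(b) *There are absolute constants $c>0$ and $m_0$ such that, whenever $\lambda\ge1$ and $n\ge m\ge m_0$, some such $X$, $P$ and $f$ have*

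$$\Gamma_n\ge c\,\lambda^2m^2\log\{1+n/(\lambda m^2)\}.$$

Thus $\Gamma_n=o(n)$, uniformly over all distributions and all $[0,1]$-valued kernels of order $m_n$, if and only if $m_n=o(n^{1/2})$. For fixed $m$, (1.3) says that the mean-field free energy of any bounded measurable interaction converges at rate $O(n^{-1}\log n)$, at every temperature and whatever the set of maximizers. The example used for (b) also shows that the order $(mJ)^2$ in (1.1) cannot be reduced in general.

Section 4 returns to tail probabilities.

**THEOREM 3.** *Fix $P$ and a kernel $f$ of order $m$, and put $J(t)=\inf\{I(Q):Q^mf\ge t\}$. For Lebesgue-almost every $t$ with $0<J(t)<\infty$,*

$$P^n\{U_n(f)\ge t\}=\exp\{-nJ(t)+O(\log n)\},$$

*and the same holds with $P_n^mf$ in place of $U_n(f)$. Here $O$ may depend on $P$, $f$ and $t$.*

## 2. Proof of Theorem 1

Let $\nu$ be a probability measure on $X^n$ with a bounded symmetric density relative to $P^n$, and let $E$ denote expectation under $\nu$. Let $\mathscr F_k$ be generated by $x_1,\dots,x_k$. For $k+m\le n$, let $\nu_{k,m}$ be the conditional law of $(x_{k+1},\dots,x_{k+m})$ given $\mathscr F_k$. It is defined by a ratio of marginal densities, so no regularity of $X$ is needed. Put

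$$R_k=\nu_{k,1},\qquad H_k=I(R_k),\qquad h_k=EH_k\qquad(0\le k<n).$$

Three properties will be used.

(P1) $h_0+\dots+h_{n-1}=I(\nu,P^n)$.

(P2) $(H_k)$ is a nonnegative submartingale. In particular $h_k$ is nondecreasing.

(P3) $I(\nu_{k,m},R_k^m)=\sum_{j=0}^{m-1}E(H_{k+j}-H_k\mid\mathscr F_k)$.

Property (P1) is the chain rule. By symmetry $R_k$ is the conditional law of $x_n$ given $\mathscr F_k$, so its density is a martingale in $k$, and Jensen's inequality gives (P2). Every one-dimensional marginal of $\nu_{k,m}$ is $R_k$, so $I(\nu_{k,m},P^m)=I(\nu_{k,m},R_k^m)+mH_k$. The chain rule, applied to the left side, gives (P3).

If $f$ has values in an interval of length $\lambda$, then (P2), (P3) and Pinsker's inequality yield

$$(\nu_{k,m}f-R_k^mf)^2\le\tfrac12\lambda^2(m-1)\,E(H_{k+m-1}-H_k\mid\mathscr F_k).\tag{2.1}$$

We also record two elementary facts. The first compares sampling with and without replacement. The second comes from restricting two probability measures $\alpha,\alpha'$ to an event $B$ and its complement.

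$$|P_n^mf-U_n(f)|\le\lambda m^2/(2n),\tag{2.2}$$

$$I(\alpha,\alpha')\ge\alpha(B)\log\{1/\alpha'(B)\}-\log2.\tag{2.3}$$

**LEMMA 2.1.** *Let $0\le f\le1$, $n\ge4m$ and $K=\lfloor n/2\rfloor$. Let $V_k$ be the U-statistic of $f$ computed from $x_{k+1},\dots,x_n$. Then $E(V_K-V_0)^2\le m/n$.*

PROOF. Take $f$ symmetric. Since $\nu$ is symmetric, we may fix the sample and delete its indices in uniformly random order. Then $(V_k)$ is a martingale.

Suppose that $N=n-k$ indices remain. Let $B$ be a uniform $m$-subset of them and put $\xi=f(x_B)-V_k$. Then $\xi$ has mean zero and variance at most $\frac14$. Deleting the index $i$ changes $V_k$ by

$$-\frac N{N-m}\operatorname{Cov}(\xi,1\{i\in B\}).$$

The covariance matrix of the $N$ indicators has largest eigenvalue $m(N-m)/\{N(N-1)\}$. The sum over $i$ of the squared covariances with $\xi$ is at most a quarter of this. The mean square increment is therefore at most $m/\{4(N-m)(N-1)\}$, which is at most $2m/n^2$ for $k<K$. Sum over $k<K$. ∎

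The next lemma is the main inequality.

**LEMMA 2.2.** *Let $0\le f\le1$ have order $m$, let $0\le J<\infty$, and suppose that $Q^mf\le t$ whenever $I(Q)<J$. Then, for $\delta>0$ and $n\ge m$,*

$$P^n\{U_n(f)\ge t+\delta\}\le\exp\{-nJ+6\,mJ(1+mJ)/\delta^2\}.$$

PROOF. We may assume that $J>0$ and that the event has probability $p>0$. Then $t\ge P^mf\ge0$, so $\delta\le1$. The claim is now trivial for $n<4m$, so let $n\ge4m$. Take $\nu$ to be $P^n$ conditioned on the event. By (P1),

$$-\log p=\sum_{k<n}h_k.$$

Put $M_k=\nu_{k,m}f$. For $k\le K$ we have $E(V_K\mid\mathscr F_k)=M_k$ and $E(V_0\mid\mathscr F_k)\ge t+\delta$. Apply Doob's inequality to the martingale $E(V_K-V_0\mid\mathscr F_k)$. With Lemma 2.1 it gives

$$\nu\{M_k<t+\delta/2\text{ for some }k\le K\}\le\beta,\qquad\beta=4m/(n\delta^2).\tag{2.4}$$

Consider the integers $j\ge0$ with $jm\le K$. Let $\sigma$ be the first of them for which

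$$H_{jm}\ge J\quad\text{or}\quad M_{jm}<t+\delta/2,$$

with $\sigma=\infty$ if there is none. Put $p_j=\nu\{\sigma>j\}$. Optional stopping, (P2) and (2.4) give

$$h_{jm}\ge EH_{(\sigma\wedge j)m}\ge J(1-p_j-\beta).\tag{2.5}$$

On $\{\sigma>j\}$ we have $I(R_{jm})<J$, so that $M_{jm}-R_{jm}^mf\ge\delta/2$. By (2.1) and (P2),

$$h_{(j+1)m}-h_{jm}\ge\delta^2p_j/(2m).\tag{2.6}$$

Write $b_j=J(1-\beta)-h_{jm}$ and $\gamma=\delta^2/(2mJ)$. By (2.5), $b_j\le Jp_j$, and then (2.6) gives $b_j-b_{j+1}\ge\gamma b_j$. The $b_j$ are nonincreasing and $b_0\le J$, so $b_j^+\le Je^{-\gamma j}$. Since $h_k$ is nondecreasing and $K+1\ge n/2$,

$$\sum_{k<n}\{J(1-\beta)-h_k\}\le2\sum_{k\le K}\{J(1-\beta)-h_k\}^+\le2m\sum_jb_j^+\le2mJ(1+1/\gamma).$$

Hence $-\log p\ge nJ-4mJ/\delta^2-2mJ-4m^2J^2/\delta^2$. As $\delta\le1$, this proves the lemma. ∎

**COROLLARY 2.1.** *Let $\Omega\subset\mathscr P$ and $0\le J<\infty$. Suppose that a kernel $0\le f\le1$ of order $m$ has $Q^mf\ge\frac34$ for $Q\in\Omega$ and $Q^mf\le\frac14$ for $I(Q)<J$. Then, for $n\ge4m^2$, the outer probability that $P_n\in\Omega$ is at most $\exp\{-nJ+43\,mJ(1+mJ)\}$.*

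PROOF. By (2.2), $P_n\in\Omega$ implies $U_n(f)\ge\frac58$. Take $t=\frac14$ and $\delta=\frac38$ in Lemma 2.2. ∎

We can now prove (a). Let $f$ be the indicator of $\{d(\hat T,A)\le\varepsilon\}$. By (E),

$$Q^mf\ge\tfrac34\ \text{ if }T(Q)\in A,\qquad Q^mf\le\tfrac14\ \text{ if }T(Q)\notin A^{2\varepsilon}.\tag{2.7}$$

These statements hold for every $Q$, empirical measures included. Corollary 2.1 therefore gives (1.1).

For (1.2), take $Q$ with $T(Q)\in A$ and $I(Q)<\infty$. If $T(P_n)\notin A^{2\varepsilon}$, then $U_n(f)\le\frac38$, by (2.7) and (2.2). Under $Q^n$ the statistic $U_n(f)$ has mean at least $\frac34$ and variance at most $m/(4n)$ (Hoeffding (1948)). Thus

$$\eta=Q^n\{T(P_n)\notin A^{2\varepsilon}\}\le16m/(9n)\le\tfrac49.$$

By (2.3),

$$-\log P^n\{T(P_n)\in A^{2\varepsilon}\}\le\frac{nI(Q)+\log2}{1-\eta}\le(n+4m)I(Q)+2.$$

Taking the infimum over $Q$ gives (1.2).

For (b), first assume (E). Then (S2) follows from (1.1). If $d(T(Q),T(P))>2\varepsilon$, the event $\{d(\hat T,T(Q))\le\varepsilon\}$ has probability at least $\frac34$ under $Q^m$ and at most $\frac14$ under $P^m$. Pinsker's inequality gives $I(Q,P)\ge1/(2m)$, and (S1) follows.

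Conversely, assume (S1) and (S2), and take $A=\{y:d(y,T(P))\ge2\varepsilon\}$. By (S1), $I_P(A^\varepsilon)$ is bounded away from zero, uniformly in $P$. By (S2), $\sup_PP^n\{d(T(P_n),T(P))\ge2\varepsilon\}\to0$. So (E) holds with $\hat T=T(P_m)$. ∎

## 3. Proof of Theorem 2

Put $G=\sup_Q\{Q^mf-I(Q)\}$. Jensen's inequality gives, for every probability measure $\nu$ on $X^n$,

$$\log\int e^{nU_n(f)}\,dP^n\ge n\int U_n(f)\,d\nu-I(\nu,P^n).\tag{3.1}$$

The choice $\nu=Q^n$ shows that $\Gamma_n\ge0$.

Equality holds in (3.1) when $d\nu$ is proportional to $e^{nU_n(f)}dP^n$. Take this $\nu$. By (P1),

$$\Gamma_n=\sum_{k<n}\Delta_k,\qquad\Delta_k=EU_n(f)-h_k-G,$$

and $\Delta_k$ is nonincreasing. Put $s=m-1$. For $k+s<n$ we have $EU_n(f)=E\nu_{k,m}f$ and $R_k^mf-H_k\le G$. Therefore

$$\Delta_k\le E(\nu_{k,m}f-R_k^mf)\le\lambda.$$

Since $h_{k+s}-h_k=\Delta_k-\Delta_{k+s}$, (2.1) now gives

$$(\Delta_k^+)^2\le\tfrac12\lambda^2s\,(\Delta_k-\Delta_{k+s}).\tag{3.2}$$

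If $\Delta_{k+s}>0$, it follows that $1/\Delta_{k+s}\ge1/\Delta_k+2/(\lambda^2s)$. Thus $\Delta_{js}\le\lambda/\{1+2j/(\lambda s)\}$ whenever $js<n$, and

$$\sum_{k<n}\Delta_k^+\le\lambda s+\lambda s\int_0^{n/s}\frac{du}{1+2u/(\lambda s)}=\rho,\tag{3.3}$$

where $\rho$ is the right side of (1.3). This proves (a).

The same estimate describes the measure $\nu$.

**COROLLARY 3.1.** *In the setting of Theorem* 2(a), *let $d\nu\propto e^{nU_n(f)}dP^n$ and $l\le n/2$. The law of $l$ coordinates under $\nu$ has relative entropy at most $4l\rho/n$ with respect to a mixture of laws $R^l$. The mixing measure does not depend on $l$.*

PROOF. Let $k=\lfloor n/2\rfloor$. By (3.3), $(n-k)\Delta_k\le\rho$. Since $\Gamma_n\ge0$, also $-\sum_{j\ge k}\Delta_j\le\rho$. The $n-k$ nondecreasing terms $h_j-h_k=\Delta_k-\Delta_j$, $j\ge k$, therefore sum to at most $2\rho$, and the first $l$ of them to at most $4l\rho/n$. By (P3), $EI(\nu_{k,l},R_k^l)\le4l\rho/n$. Joint convexity of $I$ finishes the proof. ∎

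For (b) we construct a rotation-invariant kernel whose near-maximizers are far from rotation invariant. Let $X=\mathbb R^k$, let $P$ be standard normal, and put

$$W=\frac1{m(m-1)}\sum_{i\ne j}x_i\cdot x_j,\qquad\phi=1\{W\ge\lambda/4\},$$

where $1\le i,j\le m$. Let $c_0=2^{-15}$.

**LEMMA 3.1.** *Let $\lambda\ge1$, $k\le c_0\lambda^2m^2$ and $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant. Let $Q$ have $I(Q)\le\lambda$, mean $\mu$ and covariance matrix $\Sigma$. Then $|\mu|^2\le2I(Q)$, $\operatorname{tr}\Sigma\le2k+4\lambda$, and*

$$Q^m\phi\le\tfrac14\ \text{ if }|\mu|^2\le\lambda/8,\qquad Q^m\phi\ge\tfrac{15}{16}\ \text{ if }|\mu|^2=\lambda/2.$$

PROOF. Finiteness of $I(Q)$ implies that $Q$ has second moments. Among laws with given $\mu$ and $\Sigma$, the normal law minimizes $I$. So, with $\sigma_i$ the eigenvalues of $\Sigma$,

$$|\mu|^2+\sum_i(\sigma_i-1-\log\sigma_i)\le2I(Q)\le2\lambda.$$

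Since $\sigma-1-\log\sigma\ge\frac12(\sigma-2)^+$, we get $\sum_i(\sigma_i-2)^+\le4\lambda$. This gives the bound on the trace, and also $\max\sigma_i\le6\lambda$ and $\operatorname{tr}\Sigma^2\le8k+32\lambda^2$.

Under $Q^m$, the variable $W$ has mean $|\mu|^2$ and variance

$$\frac4m\,\mu\cdot\Sigma\mu+\frac{2\operatorname{tr}\Sigma^2}{m(m-1)}\le\lambda^2\Big(\frac{48}m+32c_0+\frac{128}{m^2}\Big)\le\frac{\lambda^2}{256}.$$

Apply Chebyshev's inequality. ∎

Take $f=\lambda\phi$, $z=n/(\lambda m^2)$ and $k=\lfloor c_0\lambda^2m^2\min(1,z)\rfloor$. Then $k\ge c_0\lambda m_0-1$. By enlarging $m_0$ we may ensure that $k\ge\lambda$ and that $k$ exceeds any given absolute constant.

A translate of $P$ with $|\mu|^2=\lambda/2$ shows that $G\ge\frac{15}{16}\lambda-\frac14\lambda$. Choose $Q$ with $Q^mf-I(Q)\ge G-1/n>\lambda/2$. Then $I(Q)<\lambda$ and $Q^m\phi>\frac12$. By Lemma 3.1, its mean satisfies $|\mu|^2>\lambda/8$.

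Let $O$ be a uniformly distributed orthogonal matrix and, given $O$, draw the sample from the image $OQ$ of $Q$. Let $\nu$ be the unconditional law of the sample, and $\mathscr I$ the mutual information between $O$ and the sample. Both $P$ and $f$ are invariant, so $\int U_n(f)\,d\nu=Q^mf$ and $I(\nu,P^n)=nI(Q)-\mathscr I$. By (3.1),

$$\Gamma_n\ge\mathscr I-1.$$

The sample mean $\bar x$ estimates $O\mu$ with mean square error at most $6k/n$. With $r^2=12k/n$, the event $|\bar x-O\mu|\le r$ therefore has probability at least $\frac12$.

If $O$ were independent of the sample, this event would have probability at most $(r/|\mu|)^{k-1}$. Indeed, the part of a sphere lying in a ball of radius $r$ belongs to the boundary of a convex subset of that ball, so its area is at most the surface area of the ball.

Moreover $|\mu|^2/r^2\ge\lambda n/(96k)\ge2\max(1,z)$. By (2.3),

$$\Gamma_n\ge\tfrac14(k-1)\log\{2\max(1,z)\}-\log2-1.$$

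Since $k$ is large and $\min(1,z)\log\{2\max(1,z)\}\ge(\log2)\log(1+z)$, part (b) follows. ∎

*The order of the remainder in Lemma* 2.2 *and* (1.1). In the same example take

$$k=\lfloor c_0\lambda^2m^2\rfloor,\qquad n=\lfloor k/(4\lambda)\rfloor,\qquad J=\lambda/16.$$

Lemma 3.1 gives $Q^m\phi\le\frac14$ for $I(Q)<J$. Let $\nu$ be the law of a sample from the translate of $P$ by $\mu$, with $\mu$ uniform on the sphere $|\mu|^2=\lambda/2$. Markov's inequality gives $\nu\{U_n(\phi)\ge\frac12\}\ge\frac78$. If $\mu'$ is an independent copy of $\mu$, then

$$\int(d\nu/dP^n)^2\,dP^n=Ee^{n\mu\cdot\mu'}\le e^{n^2\lambda^2/(8k)}\le e^{nJ/2}.$$

By the Cauchy–Schwarz inequality, $P^n\{U_n(\phi)\ge\frac12\}\ge\frac34e^{-nJ/2}$. The remainder must therefore be at least $nJ/2-1$, which is of order $(mJ)^2$.

The same conclusion applies to (1.1). Take $T(Q)=Q^m\phi$, $A=[\frac38,1]$ and $\varepsilon=\frac1{20}$. Averaging $\phi$ over 400 disjoint blocks allows $m(\varepsilon)=400m$, and $n\ge4m(\varepsilon)^2$ once $\lambda$ is large.

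## 4. Proof of Theorem 3

We may take $f$ symmetric with $0\le f\le1$. Put $T(Q)=Q^mf$ and $g_Q(x)=m\,Q^{m-1}f(x,\cdot)$. With $\|\cdot\|$ the total variation norm, expansion of the products gives

$$|T(R)-T(Q)-(R-Q)g_Q|\le m^2\|R-Q\|^2,\qquad\sup|g_R-g_Q|\le m^2\|R-Q\|.\tag{4.1}$$

Call $Q$ a *minimizer at $u$* if $T(Q)\ge u$ and $I(Q)=J(u)<\infty$. If $J(u)>0$, a minimizer has $T(Q)=u$, since otherwise mixing it with $P$ would lower $I$. The plan is to show that, at almost every level, $J$ is touched from below by a parabola, to which Theorem 2 can be applied.

**LEMMA 4.1.** *If $u_j\to u$, $T(Q_j)\ge u_j$ and $I(Q_j)\to J(u)<\infty$, then a subsequence of $(Q_j)$ converges in norm to a minimizer at $u$. In particular, minimizers exist whenever $J(u)<\infty$.*

PROOF. The densities are uniformly integrable. Along a subsequence they converge weakly in $L^1(P)$ to the density of some $Q$. The densities of $Q_j^m$ are also uniformly integrable, and their integrals over rectangles converge, so they too converge weakly. Hence $T(Q)\ge u$, and lower semicontinuity gives $I(Q)=J(u)$.

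Put $S_j=\frac12(Q_j+Q)$. Then

$$I(Q_j,S_j)+I(Q,S_j)=I(Q_j)+I(Q)-2I(S_j).$$

Since $\liminf I(S_j)\ge I(Q)$, the left side tends to zero. Pinsker's inequality gives convergence in norm. ∎

**LEMMA 4.2.** *Suppose that $0<J(t)<\infty$ and that $J$ has a finite derivative at $t$. There are an open interval $N$ containing $t$ and a constant $C$ such that*

(i) *every minimizer $Q$ at a level $u\in N$ has $dQ\propto e^{\theta g_Q}dP$, with $0<\theta\le C$ and $\operatorname{Var}_Qg_Q\ge1/C$;*

(ii) *$J(u)-Cu^2$ is concave on $N$, and $\theta=J'(u)$ wherever this derivative exists.*

PROOF. Call $Q$ *regular* if $Qg_Q$ is less than the $P$-essential supremum of $g_Q$.

We first show that a regular minimizer $Q\ne P$ has the exponential form. Write $g=g_Q$ and $dP_\theta\propto e^{\theta g}dP$. If $Rg>Qg$, then (4.1) shows that $(1-s)Q+sR$ satisfies the constraint for small $s>0$. Convexity of $I$ then gives $I(R)\ge I(Q)$. In particular $Pg\le Qg$.

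By regularity, $P_\theta g$ is continuous and strictly increasing in $\theta$, and equals $Qg$ for some $\theta\ge0$. Take $R=P_{\theta'}$ and let $\theta'\downarrow\theta$. We obtain

$$I(P_\theta)\ge I(Q)=I(Q,P_\theta)+I(P_\theta).$$

Thus $Q=P_\theta$ and $\theta>0$.

Next, every minimizer $Q$ at $t$ is regular. Suppose not, and put $Q_s=(1-s)Q+sP$. If $g_Q$ is constant $P$-almost surely, then $T(Q_s)\ge t-O(s^2)$, while $I(Q_s)\le(1-s)J(t)$. Otherwise $Q$ vanishes on a set $B$ with $P(B)>0$. Then $T(Q_s)\ge t-O(s)$, while $I(Q_s)\le J(t)+P(B)\,s\log s$. Either case contradicts the finiteness of $J'(t)$.

Now let $Q_j$ be minimizers at levels $u_j\to t$. By Lemma 4.1 and (4.1), along a subsequence $Q_j$ converges in norm to a minimizer $Q=P_\theta$ at $t$, and $g_{Q_j}\to g_Q$ uniformly. For large $j$ the measure $Q_j$ is therefore regular, and $\operatorname{Var}_{Q_j}g_{Q_j}\to\operatorname{Var}_Qg_Q>0$. The strict inequality $P_{\theta+1}g_Q>Qg_Q$ persists when $Q$ and $g_Q$ are replaced throughout by $Q_j$ and $g_{Q_j}$. So the parameter of $Q_j$ is eventually below $\theta+1$. Every such sequence has such a subsequence, which proves (i).

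For a minimizer $Q$ as in (i), and small $|s|$, put

$$dR_s=\{1+s(g_Q-Qg_Q)/\operatorname{Var}_Qg_Q\}\,dQ.$$

Uniformly for $u\in N$,

$$T(R_s)=u+s+O(s^2),\qquad I(R_s)=J(u)+\theta s+I(R_s,Q)=J(u)+\theta s+O(s^2).$$

Take $s=v-u+C_1(v-u)^2$, with $C_1$ so large that $T(R_s)\ge v$ for $v$ near $u$. After enlarging $C$ and shrinking $N$, we have

$$J(v)\le J(u)+\theta(v-u)+C(v-u)^2\qquad(u,v\in N).$$

So $J(v)-Cv^2$ has an affine majorant touching it at each point of $N$. This gives (ii). ∎

The monotone function $J$ has a finite derivative at almost every point of the interval $\{0<J<\infty\}$. Countably many of the intervals $N$ cover these points, and a concave function has a second-order Taylor expansion almost everywhere. It is therefore enough to consider a level $t$ that lies in some $N$ and satisfies

$$J(u)=J(t)+\theta(u-t)+O\{(u-t)^2\}\qquad(u\to t),$$

where $\theta>0$.

*Upper bound.* Since $J\ge0$, there is a $D>0$ such that

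$$J(u)\ge\Phi(u)=J(t)+\theta(u-t)-D(u-t)^2\qquad(0\le u\le1).$$

Hence $\Phi(T(Q))\le I(Q)$ for all $Q$. Also $\Phi(T(Q))=Q^{2m}F$ for a kernel $F$ of order $2m$. Theorem 2(a) and (2.2) give

$$\int\exp\{n\Phi(T(P_n))\}\,dP^n\le\exp\{O(\log n)\}.\tag{4.2}$$

Both events in the theorem imply $T(P_n)\ge t-m^2/n$. On $[t-m^2/n,\ t+\theta/D]$ we have $\Phi\ge J(t)-O(1/n)$. By (4.2) and Markov's inequality, this range has probability at most $\exp\{-nJ(t)+O(\log n)\}$.

If $T(P_n)>t+\theta/D$ and $n$ is large, then $U_n(f)\ge t+\theta/(2D)$. By Lemma 2.2, this has probability at most $\exp\{-nJ(t)+O(1)\}$.

*Lower bound.* Let $Q$ be a minimizer at $t$. Hoeffding's decomposition under $Q^n$ is

$$U_n(f)=t+S_n/n+Z_n,\qquad S_n=\sum_{i=1}^n\{g_Q(x_i)-Qg_Q\},$$

where $Z_n$ is a sum of completely degenerate U-statistics of orders $2,\dots,m$ with bounded kernels.

For such a statistic $U$ of order $r$, Proposition 2.3 of Arcones and Giné (1993) gives $Q^n\{n^{r/2}|U|>y\}\le c_1\exp(-c_2y^{2/r})$. The positive constants depend only on $r$ and the bound on the kernel. So, for some $b$ and all large $n$,

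$$Q^n\{n|Z_n|>b\log n\}\le1/n.$$

The summands of $S_n$ are bounded and have positive variance. By the Berry–Esseen theorem, for large $n$,

$$Q^n\{(b+1)\log n\le S_n\le(b+2)\log n\}\ge2n^{-1/2}.$$

Thus, on an event of $Q^n$-probability at least $n^{-1/2}$,

$$U_n(f)\ge t+n^{-1}\log n,\qquad\log(dQ^n/dP^n)=nJ(t)+\theta S_n\le nJ(t)+O(\log n).$$

By (2.2), this event also implies $T(P_n)\ge t$ when $n$ is large. Its $P^n$-probability is at least $\exp\{-nJ(t)-O(\log n)\}$. ∎

## 5. Discussion

Condition (E) ranges over all of $\mathscr P$. It excludes the mean of an unbounded variable and, when $P$ has infinite support, the functional $I(Q)$ itself. These are the two examples by which Stone marked the limits of his condition (C). It also excludes quantiles.

For a single $P$ and a single set $\Omega$, however, Corollary 2.1 asks only for a test between $\Omega$ and $\{I<J\}$. Cell frequencies supply such a test whenever $J$ is below Stone's partition bound $I(\Omega,\sup)$, so his first-order upper bound is a special case. In Theorem 1(b), condition (S1) cannot be dropped, since on a finite space every functional satisfies (S2).

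Groeneboom, Oosterhoff and Ruymgaart (1979) extended the results of Hoadley and Stone to the topology of setwise convergence. Wu (1994) characterized the large deviation principle for bounded empirical processes by total boundedness and the law of large numbers. Dembo and Zajic (1997) studied uniformity in the distribution for empirical processes.

Eichelsbacher and Schmock (2002) proved the large deviation principle for U-empirical measures on general measurable spaces. Further first-order results are in Liu and Wu (2020) and Bhattacharya, Deb and Mukherjee (2024). For fixed $P$ and $T$, the first-order content of Theorem 1(a) can also be derived from the theorem of Eichelsbacher and Schmock by way of (2.7), a reduction in the spirit of Le Cam and Schwartz (1960). The lower bound (1.2) is the usual change of measure, and the necessity of (E) is elementary. The contribution here lies in the upper bounds: their uniformity, their remainders, and the sharpness of those remainders.

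For convex sets, Csiszár (1984) obtained an upper bound with no remainder under a completeness condition, by examining the first marginal $R_0$ of the conditioned law. The whole sequence $(R_k)$ appears in the weak convergence method of Dupuis and Ellis (1997). That conditioning on a few coordinates makes the others nearly independent is an idea of Montanari (2008) and Raghavendra and Tan (2012). Berta, Gavalakis and Kontoyiannis (2024) use it for exchangeable laws.

Jain, Koehler and Risteski (2019) applied this conditioning to mean-field approximation. For dense Ising models, which need not be exchangeable, their remainder is $O(n^{2/3})$, and Augeri (2021) obtained $O(n^{1/2})$. Eldan (2020), using a continuous localization, obtained a remainder of the order of $\log n$ times the rank of the interaction. The steps added here are the stopping argument (2.5)–(2.6) and the recursion (3.2). They bound the deficit at every stage of the conditioning, and not just at one selected stage.

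For a fixed smooth functional, Bolthausen (1986, 1987) gave asymptotics finer than ours by analysing the maximizers. Ben Arous and Zeitouni (1999) proved approximate conditional independence of $o(n)$ coordinates when the maximizers are nondegenerate. For a fixed bounded kernel, Corollary 3.1 reaches $o(n/\log n)$ coordinates with no assumption on the maximizers.

We do not know whether Theorem 3 holds at every level at which $J$ is Lipschitz, with constants free of $P$.
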